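# A Separation Principle with Sublinear Overshoot for Contracting Controllers and Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gokhale, Proskurnikov, Kawano and Bullo proved that a contracting state feedback and a contracting observer form a globally exponentially stable loop. Their theorem needs a global Lipschitz bound $\ell$ on the effect of the estimation error on the plant, and its overshoot is linear in $\ell$. We improve both points by connecting the same two components through a switching supervisor. We treat noise-free, locally Lipschitz plants with $d$ unmeasured coordinates; one may always take $d$ to be the state dimension. First, under the original hypotheses, a finite-dimensional controller keeps the convergence rate and reduces the overshoot for large $\ell$ to order $\ell^{1-1/d}$. Second, the Lipschitz constant may grow like $\omega(R)$ on balls of radius $R$, provided $\int^\infty(1+\omega)^{-(1-1/d)}dR=\infty$. For $d=1$ this is no restriction. For unbounded $\omega$, the global result uses a stored input-output record, while a finite-dimensional controller serves any bounded set of initial data. Finally, in the worst case over plants and norms, no causal controller improves the exponent $1-1/d$ or, for $\omega$ of regular polynomial growth, the integral condition.

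## I. Introduction

*a) Motivation:* A separation principle lets a state feedback $K$ and an observer $L$ be designed independently. In the contraction-based principle of [1, Theorem 3], the two designs interact through one number: the product $\ell=\ell_u\ell_K$ of the global Lipschitz constants of the plant's input channel and of $K$.

This number limits the result in two ways. It is infinite for every polynomial feedback of degree two or more. When it is finite, it multiplies the initial estimation error in the bound on the state, so a high-gain design may peak severely. Both effects do occur in the standard observer-based loop (Proposition 8). We ask how much of this cost is unavoidable.

*b) Relevant Literature:* The closest result is [1, Theorem 3], which has a Lyapunov-based predecessor in [2]. Contraction-based separation has also been studied for plants with state-independent input and output matrices [3], for Youla parameterizations under Lipschitz hypotheses [4], and for structured state-space models [5]. For cascades, Lipschitz bounds can be relaxed to growth conditions [6], which in our setting amount to $\int^\infty dR/\omega(R)=\infty$. Faster growth can be handled when the Lyapunov functions of the two designs satisfy additional compatibility conditions [7], [8], or semiglobally by high-gain observers under uniform observability [9]. We assume neither.

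The counterexamples of [10] rest on states that escape while the output stays bounded. A contracting observer excludes this when the input is bounded, so our impossibility result needs a different mechanism.

Our controller borrows several known ideas:

- trying candidates in a fixed order [11], [12];
- rejecting a candidate by a Lyapunov test [13];
- supervising a bank of observers [14], [15];
- enlarging an uncertainty radius until it is valid [16];
- bounding a transient through the distance traveled by the selected hypothesis, as in consistent model chasing [17], which concerns unknown parameters and a measured state.

Space-filling curves are a standard source of short tours [18], and the swept-volume estimate in our lower bounds is standard in search theory [19]. To our knowledge, the overshoot bound, the growth criterion and their converses are new.

*c) Contributions:* All results concern exact models and noise-free measurements.

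First, we prove a separation principle (Theorem 2) that keeps the contraction and matching assumptions of [1] and replaces the global Lipschitz assumption by an integral condition. It admits gains $\omega(R)\sim R^q$ for $q\le d/(d-1)$, whereas the standard loop can escape in finite time for every $q>1$. For $d=1$ it admits every locally Lipschitz design, with a bound independent of the gains (Corollary 6). The memory needed for unbounded gains is described in Remark 4.

Second, under exactly the hypotheses of [1], we obtain a finite-dimensional switching controller with the same convergence rate and with overshoot of order $\ell^{1-1/d}$ in place of $\ell$ (Corollary 5). Our numerical constants are larger, so this is an improvement for large $\ell$.

Finally, we show that no deterministic causal controller guarantees a smaller exponent (Theorem 10). We also show that, for gains of regular polynomial growth that violate the integral condition, some plant admits no globally stabilizing output feedback (Theorem 11). These examples use non-Euclidean norms, which [1] allows.

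Section II fixes the setting. Section III presents the controller and the main theorem, and Section IV proves sharpness.

## II. Background

*Notation:* The Euclidean and maximum norms are $|\cdot|$ and $\|\cdot\|_\infty$. The closed Euclidean ball in $\mathbb R^d$ with center $p$ and radius $\varrho$ is $\mathbb B(p,\varrho)$, and $\mathbb B=\mathbb B(0,1)$. We fix norms $\|\cdot\|_{\mathcal X}$ and $\|\cdot\|_{\mathcal O}$ on $\mathbb R^n$, a norm $\|\cdot\|_{\mathcal U}$ on $\mathbb R^m$, and $\kappa>0$ with $\|\cdot\|_{\mathcal X}\le\kappa\|\cdot\|_{\mathcal O}$. A superscript $+$ on a variable marks its value just after a jump.

### A. Contraction theory

A vector field $f$ is *contracting* with rate $c>0$ in a norm $\|\cdot\|$ if, for all $x,\tilde x$,
$$\lim_{\eta\downarrow0}\frac{\|x-\tilde x+\eta(f(x)-f(\tilde x))\|-\|x-\tilde x\|}{\eta}\le-c\|x-\tilde x\|.$$
This is strong infinitesimal contraction in the sense of [1], [20]. By the triangle inequality, solutions of $\dot x=f(x)+v$ and $\dot{\tilde x}=f(\tilde x)$ satisfy, almost everywhere,
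$$\tfrac{d}{dt}\|x-\tilde x\|\le-c\|x-\tilde x\|+\|v\|.\tag{1}$$
The same holds when $f$ depends on time and is contracting with rate $c$ at each time.

### B. The standard separation principle

Consider a plant $\dot x=F(x,u)$, $y=h(x)$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$, together with a feedback $K$ and an observer $L$. All four maps are locally Lipschitz throughout. The hypotheses of [1] are the following.

- **(A1)** (Contracting feedback) The field $F(x,K(x))$ is contracting with rate $c_K$ in $\|\cdot\|_{\mathcal X}$. We translate its equilibrium to $x^\star=0$.
- **(A2)** (Global gains) $K$ is $\ell_K$-Lipschitz from $\|\cdot\|_{\mathcal O}$ to $\|\cdot\|_{\mathcal U}$, and each $F(x,\cdot)$ is $\ell_u$-Lipschitz from $\|\cdot\|_{\mathcal U}$ to $\|\cdot\|_{\mathcal X}$.
- **(A3)** (Matching) The identity $L(x,u,h(x))=F(x,u)$ holds everywhere.
- **(A4)** (Contracting observer) Each field $L(\cdot,u,y)$ is contracting with rate $c_O$ in $\|\cdot\|_{\mathcal O}$.

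Set
$$\underline c=\min\{c_K,c_O\},\qquad\bar c=\max\{c_K,c_O\},\qquad\beta(t)=\int_0^te^{-c_K(t-\tau)}e^{-c_O\tau}\,d\tau.$$
The *standard loop* is $u=K(\xi)$, $\dot\xi=L(\xi,u,y)$. Write $E_0=\|\xi(0)-x(0)\|_{\mathcal O}$ and $E(t)=E_0e^{-c_Ot}$. Under (A1)–(A4), [1, Theorem 3] states that this loop satisfies $\|\xi(t)-x(t)\|_{\mathcal O}\le E(t)$ and
$$\|x(t)\|_{\mathcal X}\le\|x(0)\|_{\mathcal X}e^{-c_Kt}+\ell_u\ell_KE_0\,\beta(t).\tag{2}$$

### C. Gain profiles and unmeasured coordinates

**Definition 1** (Gain profile). A nondecreasing, locally Lipschitz function $\omega:[0,\infty)\to[0,\infty)$ is a *gain profile* if
$$\|F(x,K(\xi))-F(x,K(x))\|_{\mathcal X}\le\omega(R)\|\xi-x\|_{\mathcal O}\quad\text{whenever }\|x\|_{\mathcal X},\|\xi\|_{\mathcal X}\le R.$$

A gain profile always exists: average the best constant over the radii in $[R,R+1]$. Under (A2) one can take $\omega\equiv\ell_u\ell_K$.

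**Definition 2** (Unmeasured coordinates). The plant has $d\ge1$ *unmeasured coordinates, with constant* $a\ge1$, if there are maps $T:\mathbb R^n\to\mathbb R^d$ and $G:\mathbb R^p\times\mathbb R^d\to\mathbb R^n$ such that, for all arguments,
$$G(h(x),T(x))=x,\qquad\|T(x)-T(\tilde x)\|_\infty\le\|x-\tilde x\|_{\mathcal O},$$
$$\|G(y,w)-G(y,\tilde w)\|_{\mathcal O}\le a\|w-\tilde w\|_\infty.$$

Every plant satisfies this with $d=a=n$. Indeed, by Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors $v_i$ whose coordinate functionals $T_i$ have norm one. Take $G(y,w)=\sum_iw_iv_i$.

If $h(x)=Cx$ and $\ker C\neq\{0\}$, one can take $d=a=\dim\ker C$. Choose such a basis of $\ker C$ and extend the $T_i$ by the Hahn–Banach theorem. The linear map $x\mapsto x-\sum_iT_i(x)v_i$ vanishes on $\ker C$, so it equals $MC$ for some matrix $M$. Take $G(y,w)=My+\sum_iw_iv_i$.

**Lemma 1** (Hölder space-filling curves, see [21]). For each $d\ge1$ there are a constant $H\ge2$, depending only on $d$, and a surjection $\Gamma:[0,1]\to[-1,1]^d$ such that
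$$\|\Gamma(\theta)-\Gamma(\tilde\theta)\|_\infty\le H|\theta-\tilde\theta|^{1/d}.$$
For $d=1$ one can take $\Gamma(\theta)=2\theta-1$ and $H=2$.

## III. A Separation Principle with Sublinear Overshoot

The idea is to start about $N$ copies of the observer, spread over the unmeasured coordinates at spacing $N^{-1/d}$. By (A4), neighboring copies remain neighbors under every input, and one copy remains close to the true state. We feed one copy at a time to $K$, and pass to its neighbor when it grows more than an accurate estimate could. The switches cost at most about $N\cdot N^{-1/d}$ in total, and the residual error costs about $\ell N^{-1/d}$. Taking $N$ proportional to $\ell$ balances the two.

### A. The scanning controller

Put
$$\alpha=1-\frac1d,\qquad A=aH,\qquad N(R)=\max\Big\{1,\frac{\omega(R)}{\kappa\bar c}\Big\}.$$
Let $\Delta(R)$ be the power of two with $\frac1{2N(R)}<\Delta(R)\le\frac1{N(R)}$.

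The controller keeps a reference estimate $\xi$, a radius $r>0$, a label $\theta\in[0,1)$, a threshold $b$, and a nondecreasing upper bound $B$ for $b$. It works in *stages*. A stage opened at time $\tau$ defines, for each $\vartheta\in[0,1]$, an observer trajectory
$$\dot\zeta_\vartheta=L(\zeta_\vartheta,u,y),\qquad\zeta_\vartheta(\tau)=G\big(y(\tau),\,T(\xi(\tau))+r(\tau)\Gamma(\vartheta)\big).\tag{3}$$
The active estimate is $\zeta=\zeta_\theta$, and the current resolution is $\delta=Ar\,N(B)^{-1/d}$. Between jumps, $\theta$ is constant and
$$\begin{aligned}u&=K(\zeta),\qquad\dot\xi=L(\xi,u,y),\qquad\dot r=-c_Or,\\ \dot b&=-c_Kb+3\kappa\bar c\,N(B)\delta,\qquad\dot B=3\kappa\bar c\,N(B)\delta.\end{aligned}\tag{4}$$
At $t=0$, choose any $\xi(0)$ and any $r(0)=r_0>0$. Open a stage, and set $\theta=0$ and $b=B=\|\zeta\|_{\mathcal X}+3\kappa Ar_0$.

An *alarm* occurs when $\|\zeta\|_{\mathcal X}$ reaches $b$. It triggers one of two jumps.

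- **Advance.** If $\theta+\Delta(B)<1$, set $\theta^+=\theta+\Delta(B)$ and $J=4\kappa\delta$.
- **Restart.** Otherwise, open a new stage with radius
$$r^+=\max\Big\{2r,\ \frac{\|\zeta-G(y,T(\xi))\|_{\mathcal O}}{3a}\Big\},$$
and set $\theta^+=0$ and $J=5\kappa Ar^+$.

In both cases $b^+=b+J$ and $B^+=B+J$. A *trial* is the interval from time $0$, or from an alarm, to the next alarm. The controller needs no bound on $E_0$.

### B. Main result

**Theorem 2** (Separation principle under a growth condition). Let $F,h,K,L$ be locally Lipschitz. Assume (A1), (A3), (A4) and

- **(A2′)** (Gain growth) The plant has $d$ unmeasured coordinates with constant $a$, and a gain profile $\omega$ with
$$\int_0^\infty\frac{dR}{(1+\omega(R))^{1-1/d}}=\infty.$$

Given $x(0)$, $\xi(0)$ and $r_0>0$, put $\rho=\max\{r_0,2E_0\}$. Define $\bar R$ by
$$\int_{\|x(0)\|_{\mathcal X}+4\kappa A\rho}^{\bar R}\frac{dR}{N(R)^\alpha}=\kappa A\rho\Big(26+\frac{3\bar c}{c_O}\Big),\tag{5}$$
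and let $\bar N=N(\bar R)$. Then the following hold under the scanning controller.

(i) The solution exists for all $t\ge0$ and has fewer than $2\bar N(1+\log_2(\rho/r_0))$ alarms. The label stays in the set $\Theta=[0,1)\cap\Delta(\bar R)\mathbb Z$, which has fewer than $2\bar N$ elements.

(ii) For all $t\ge0$, we have $\|\xi(t)-x(t)\|_{\mathcal O}\le E_0e^{-c_Ot}$ and
$$\|x(t)\|_{\mathcal X}\le\|x(0)\|_{\mathcal X}e^{-c_Kt}+\kappa A\rho\,\bar N^{1-1/d}\big(31e^{-\underline ct}+3\bar c\,\beta(t)\big).\tag{6}$$

(iii) The threshold $b(t)$ is at most the right side of (6). Moreover, $B\le\bar R$, $r(t)\le\rho e^{-c_Ot}$, and $\|\zeta_\vartheta(t)-x(t)\|_{\mathcal O}\le A\rho e^{-c_Ot}$ for every $\vartheta$.

*Proof.* Assumption (A2′) is equivalent to $\int^\infty N^{-\alpha}=\infty$, so $\bar R$ exists. In Steps 1–6 we work on any interval $[0,t]$ on which the solution exists and has finitely many alarms. In stage $k=0,1,\dots$ we have $r(t)=\rho_ke^{-c_Ot}$, where $\rho_0=r_0$ and $\rho_{k+1}\ge2\rho_k$.

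*Step 1: The observer family.* By (A3), $x$ solves the same equation $\dot z=L(z,u,y)$ as $\xi$ and every $\zeta_\vartheta$. Hence (A4) gives $\|\xi-x\|_{\mathcal O}\le E$. We claim that, throughout each stage,
$$\|\zeta_\vartheta-\zeta_{\tilde\vartheta}\|_{\mathcal O}\le Ar|\vartheta-\tilde\vartheta|^{1/d},\qquad\|\zeta_\vartheta-x\|_{\mathcal O}\le a(E+r).\tag{7}$$
At the opening time $\tau$, this follows from (3), Definition 2 and Lemma 1. It persists by (A4), because $r$ and $E$ both decay at rate $c_O$.

If $\rho_k\ge E_0$, then $(T(x)-T(\xi))/r$ lies in $[-1,1]^d$ at time $\tau$, so it equals $\Gamma(\theta^\star)$ for some $\theta^\star$. Then $\zeta_{\theta^\star}(\tau)=x(\tau)$, and therefore
$$\rho_k\ge E_0\ \Longrightarrow\ x=\zeta_{\theta^\star}\text{ throughout stage }k,\text{ for some }\theta^\star\in[0,1].\tag{8}$$

*Step 2: Each trial starts with a margin.* We claim that, at the start of each trial,
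$$b\ge\|\zeta\|_{\mathcal X}+3\kappa\delta.\tag{9}$$
This holds at $t=0$, since $\delta\le Ar$. Just before an alarm, $b=\|\zeta\|_{\mathcal X}$.

At an advance, (7) gives $\|\zeta^+-\zeta\|_{\mathcal O}\le\delta$. Also $\delta^+\le\delta$, so $J=4\kappa\delta$ restores (9).

At a restart, the triangle inequality through $G(y,T(\xi))$ gives
$$\|\zeta^+-\zeta\|_{\mathcal O}\le ar^++3ar^+\le2Ar^+.$$
Also $\delta^+\le Ar^+$, so $J=5\kappa Ar^+$ restores (9).

Thus trials have positive length, and $\|\zeta\|_{\mathcal X}\le b\le B$ at all times.

*Step 3: An accurate estimate raises no alarm.* Let a trial $[t_0,t_1]$ with label $\theta$ end in an alarm, and let $B_1$ be the value of $B$ just before the jump. Suppose that $x=\zeta_{\theta^\star}$ with $|\theta^\star-\theta|\le\Delta(B_1)$. Since $B\le B_1$ during the trial, (7) gives $\|\zeta-x\|_{\mathcal O}\le\delta$ on $[t_0,t_1]$.

Let $\mu=b-\|x\|_{\mathcal X}-2\kappa\delta$. By (9), $\mu(t_0)\ge0$. As long as $\|x\|_{\mathcal X}\le b$, both $x$ and $\zeta$ lie in the $\mathcal X$-ball of radius $B$. Then (A1), (1) and Definition 1 yield
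$$\tfrac d{dt}\|x\|_{\mathcal X}\le-c_K\|x\|_{\mathcal X}+\omega(B)\delta\le-c_K\|x\|_{\mathcal X}+\kappa\bar c\,N(B)\delta.$$
During the trial, $\delta$ is Lipschitz and nonincreasing. Hence, almost everywhere,
$$\dot\mu\ge-c_K(\mu+2\kappa\delta)+2\kappa\bar c\,N(B)\delta\ge-c_K\mu.$$
So $\mu\ge0$ as long as $\|x\|_{\mathcal X}\le b$. Since $\mu\ge0$ implies $\|x\|_{\mathcal X}<b$, continuity gives $\mu\ge0$ on all of $[t_0,t_1]$. It follows that
$$\|\zeta(t_1)\|_{\mathcal X}\le\|x(t_1)\|_{\mathcal X}+\kappa\delta(t_1)<b(t_1),$$
which contradicts the alarm.

*Step 4: The radii stay bounded.* Suppose $\rho_k\ge E_0$, and take $\theta^\star$ from (8). The stage starts with $\theta=0\le\theta^\star$. If $\theta\le\theta^\star$ and an alarm occurs, Step 3 gives $\theta+\Delta(B)<\theta^\star\le1$. The jump is then an advance, and $\theta^+\le\theta^\star$. By induction, this stage has no restart.

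A restart therefore requires $r<E$. At such a time, (7) and Definition 2 give
$$\|\zeta-G(y,T(\xi))\|_{\mathcal O}\le\|\zeta-x\|_{\mathcal O}+a\|x-\xi\|_{\mathcal O}\le3aE,$$
so $r^+\le2E$. Hence $\rho_k\le\rho$ for all $k$. Since the radii at least double, $\sum_k\rho_k\le2\rho$, and there are at most $1+\log_2(\rho/r_0)$ stages. Moreover, (7) and $A\ge2a$ give
$$\|\zeta_\vartheta(t)-x(t)\|_{\mathcal O}\le A\rho e^{-c_Ot}.\tag{10}$$

*Step 5: The total cost of the alarms.* Let alarm $j$ occur at time $t_j$, with increment $J_j$, and let $B_j$ be the value of $B$ just before it. For an advance in stage $k$,
$$\frac{J_je^{c_Ot_j}}{N(B_j)^\alpha}=\frac{4\kappa A\rho_k}{N(B_j)}\le8\kappa A\rho_k\,\Delta(B_j).$$
The steps $\Delta(B_j)$ of the advances in one stage sum to less than $1$. For the restart that opens stage $k+1$, the quotient on the left is at most $5\kappa A\rho_{k+1}$. Summing over stages,
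$$\sum_j\frac{J_je^{c_Ot_j}}{N(B_j)^\alpha}\le13\kappa A\sum_k\rho_k\le26\kappa A\rho.\tag{11}$$

Let $\Omega(R)=\int_0^RN^{-\alpha}$. Since $N$ is nondecreasing, alarm $j$ increases $\Omega(B)$ by at most $J_jN(B_j)^{-\alpha}$. Between alarms, $N(B)\delta=Ar\,N(B)^\alpha$, so
$$\tfrac d{dt}\Omega(B)=3\kappa\bar cAr\le3\kappa\bar cA\rho e^{-c_Ot}.$$
Thus $\Omega(B(t))-\Omega(B(0))\le\kappa A\rho(26+3\bar c/c_O)$. By (10),
$$B(0)=b(0)\le\|x(0)\|_{\mathcal X}+4\kappa A\rho.$$
Comparing with (5), we obtain $B\le\bar R$.

*Step 6: The state bound.* We now know that $N(B)\le\bar N$. Apply variation of constants to the equation for $b$ in (4), and then use (11):
$$\begin{aligned}b(t)&\le b(0)e^{-c_Kt}+3\kappa A\rho\bar N^\alpha\bar c\,\beta(t)+\sum_{t_j\le t}J_je^{-c_K(t-t_j)}\\&\le\|x(0)\|_{\mathcal X}e^{-c_Kt}+\kappa A\rho\bar N^\alpha\big(30e^{-\underline ct}+3\bar c\,\beta(t)\big).\end{aligned}$$
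Here we used $e^{-c_Ot_j}e^{-c_K(t-t_j)}\le e^{-\underline ct}$. By Step 2 and (10), $\|x\|_{\mathcal X}\le b+\kappa A\rho e^{-c_Ot}$. This proves (6).

*Step 7: Global existence.* Every step $\Delta(B_j)$ is a multiple of $\Delta(\bar R)$, so $\theta\in\Theta$. Each label raises at most one alarm per stage. With Step 4, this gives the count in (i), so alarms cannot accumulate. Between alarms, $(x,\xi,\zeta,r,b,B)$ solves a locally Lipschitz differential equation, and we have shown that it is bounded. The solution therefore extends to $[0,\infty)$. ∎

**Remark 3** (Convergence rate). The bounds (2) and (6) decay at the same rates: at every rate below $\underline c$, and at rate $\underline c$ when $c_K\ne c_O$. Neither $K$ nor $L$ is redesigned.

**Remark 4** (Memory). The controller can obtain $\zeta_{\theta^+}$ in two ways.

One way is to run the copies with labels in $\Theta$ in parallel. This is a finite-dimensional hybrid controller. Since $\bar R$ is nondecreasing in $\|x(0)\|_{\mathcal X}$ and $\rho$, one bank serves any bounded set of initial data. If $\omega$ is bounded, one bank serves all initial data.

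If $\omega$ is unbounded and no bound on the initial data is known, the controller instead evaluates (3) from the record of $(u,y)$ since the stage opened. It is then causal but not finite-dimensional.

### C. Consequences

We first return to the hypotheses of [1].

**Corollary 5** (Sublinear overshoot). Assume (A1)–(A4), and let $d,a$ be as in Definition 2, for instance $d=a=n$. Put $N=\max\{1,\ell_u\ell_K/(\kappa\bar c)\}$ and fix $\eta\in(0,1/4]$. There is a finite-dimensional switching controller, using $\xi$ and fewer than $2N$ further copies of the observer, with the following property. For all $x(0)$ and $\xi(0)$, it switches finitely often, $\|\xi(t)-x(t)\|_{\mathcal O}\le E_0e^{-c_Ot}$, and
$$\|x(t)\|_{\mathcal X}\le\|x(0)\|_{\mathcal X}e^{-c_Kt}+AN^{1-1/d}\big(2\kappa E_0+\eta\|x(0)\|_{\mathcal X}\big)\big(33e^{-\underline ct}+3\bar c\,\beta(t)\big).\tag{12}$$

*Proof.* Apply Theorem 2 and Remark 4 with $\omega\equiv\ell_u\ell_K$, so that $\bar N=N$. It remains to choose the initial radius so that the bound is linear in the initial errors.

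Let $\tau_0=1/(\bar cN)$. Run the standard loop until the first time $t_*\in\{0,\tau_0,2\tau_0,\dots\}$ at which $\xi(t_*)\neq0$. Then start the scanning controller with radius $r(t_*)=\eta\|\xi(t_*)\|_{\mathcal X}/\kappa$.

If $t_*=0$, then $\kappa\rho\le2\kappa E_0+\eta\|x(0)\|_{\mathcal X}$, and (6) gives (12).

Suppose $0<t_*\le\infty$. For $j\tau_0<t_*$ we have $\xi(j\tau_0)=0$, so $\|x(j\tau_0)\|_{\mathcal X}\le\kappa E(j\tau_0)$. Apply (2) from that time, using $\beta(t)\le t$, $\ell_u\ell_K\tau_0\le\kappa$ and $c_O\tau_0\le1$. This gives
$$\|x(t)\|_{\mathcal X}\le2\kappa E(j\tau_0)\le6\kappa E(t)\qquad\text{on }[j\tau_0,(j+1)\tau_0],$$
which proves (12) up to time $t_*$.

If $t_*<\infty$, it also gives $r(t_*)\le7\eta E(t_*)\le2E(t_*)$. Apply (6) from time $t_*$, with $\rho\le2E(t_*)$. Then (12) follows from $A\ge2$ and the inequalities
$$E(t_*)e^{-\underline c(t-t_*)}\le E_0e^{-\underline ct},\qquad E(t_*)\beta(t-t_*)\le E_0\beta(t).\qquad∎$$

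**Corollary 6** (One unmeasured coordinate). Let $F,h,K,L$ be locally Lipschitz and satisfy (A1), (A3) and (A4), and let $d=1$. With no assumption on the gains, the scanning controller achieves
$$\|x(t)\|_{\mathcal X}\le\|x(0)\|_{\mathcal X}e^{-c_Kt}+2\kappa a\max\{r_0,2E_0\}\big(31e^{-\underline ct}+3\bar c\,\beta(t)\big)$$
for every choice of $r_0>0$. If $h(x)=Cx$ and $\operatorname{rank}C=n-1$, this holds with $a=1$.

*Proof.* A gain profile exists, and (A2′) holds because $\alpha=0$. Apply (6) with $H=2$. ∎

**Remark 7** (Comparison with the standard bound). For $N>1$, the coupling term in (2) is $\kappa NE_0\,\bar c\beta(t)$, and $e^{-1}\le\sup_t\bar c\beta(t)\le1$. Its peak is therefore of order $\kappa NE_0$. In (12), the peak contribution of $E_0$ is at most $72A\kappa N^{1-1/d}E_0$. The extra contribution of $x(0)$ can be made as small as desired through $\eta$. We have not optimized the constants.

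## IV. Sharpness of the Separation Principle

### A. Limits of the standard loop

A finer analysis of the standard loop could not give the results above.

**Proposition 8** (Peaking and escape in the standard loop). Let $\omega>0$ be nondecreasing and locally Lipschitz. There is a scalar system with gain profile $\omega$ that satisfies (A1), (A3) and (A4), and for which the following hold.

(i) If $\omega$ is constant, then (A2) holds and (2) is attained with equality.

(ii) If $\int^\infty dR/\omega(R)<\infty$, the standard loop has solutions that escape in finite time.

*Proof.* Take
$$F(x,u)=-x+\omega(|x|)(u-x),\qquad h(x)=K(x)=x,\qquad L(z,u,y)=F(y,u)-(z-y).$$
The assumptions hold with $c_K=c_O=1$. If $\xi(0)=x(0)+1$, the standard loop gives $\dot x=-x+\omega(|x|)e^{-t}$.

For $\omega\equiv\ell$ and $x(0)=0$, the solution is $\ell te^{-t}$. This proves (i).

In case (ii), monotonicity and integrability imply $\omega(R)/R\to\infty$. For large $x(0)$ we then have $\dot x\ge\omega(x)/3$ while $t\le1$, and also $3\int_{x(0)}^\infty dR/\omega(R)<1$. The solution escapes before time $1$. ∎

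### B. Lower bounds for all causal controllers

**Definition 3** (Causal strategy). A *causal strategy* on a set $S\subset\mathbb R^n$ assigns to each $x_0\in S$ a bounded measurable input $u_{x_0}$ on $[0,1]$, subject to two conditions.

(i) The solution from $x_0$ under $u_{x_0}$ exists on $[0,1]$.

(ii) If $u_{x_0}$ produces the same output on $[0,t]$ from $x_0$ and from $\tilde x_0\in S$, then $u_{\tilde x_0}=u_{x_0}$ almost everywhere on $[0,t]$.

A deterministic output-feedback controller with a fixed initialization induces a causal strategy whenever its closed-loop solutions are unique and exist on $[0,1]$ with bounded input. The controller may be time-varying, hybrid or infinite-dimensional.

Both of our examples encode a search problem. The state is parameterized by the output $y\in\mathbb R$ and a hidden vector $s\in\mathbb R^d$. For positive continuous functions $\varepsilon$ and $\Lambda$, the dynamics satisfy
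$$\dot s=-s+u,\qquad\text{and}\qquad\dot y=-y+\max\{|u|,\Lambda(y)\}\ \text{ whenever }|s|>\varepsilon(y).\tag{13}$$
The output reveals nothing about $s$ until $s$ has been steered close to zero. Until then, both moving and waiting drive the output up.

Fix $y_0$ and a causal strategy on $S=\{y=y_0,\ s\in\mathbb B\}$. For the trajectory with $s(0)=s_0$, let the *detection time* $t(s_0)$ be the first time at which $|s|\le\varepsilon(y)$, or $1$ if there is none. Along this trajectory, define
$$\gamma(t)=-\int_0^te^\tau u(\tau)\,d\tau,\qquad D(s_0)=\bigcup_{0\le t\le t(s_0)}\mathbb B\big(\gamma(t),\,e\,\varepsilon(y(t))\big).$$

**Lemma 9** (Undetected initial states). If $\operatorname{vol}D(s_0)\le\frac12\operatorname{vol}\mathbb B$ for every $s_0\in\mathbb B$, then $t(s_0)=1$ for some $s_0\in\mathbb B$.

*Proof.* See Appendix II. ∎

**Theorem 10** (Optimality of the overshoot exponent). For all $d\ge1$ and $N\ge1$, there is a system on $\mathbb R^{1+d}$ with a scalar linear output and the following properties.

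(i) Assumptions (A1)–(A4) hold with $c_K=c_O=1$, $\kappa=\ell_u=2$ and $\ell_K=N$. There are $d$ unmeasured coordinates, with $a=\sqrt d$.

(ii) There is a set $S$, on which $\|x\|_{\mathcal X}\le1$ and $\|x\|_{\mathcal O}\le1$, such that every causal strategy on $S$ has a trajectory with
$$\max_{0\le t\le1}\|x(t)\|_{\mathcal X}\ge\tfrac1{33}N^{1-1/d}.$$

Here $N=\ell_u\ell_K/(\kappa\bar c)$, and $E_0\le1$ when $\xi(0)=0$. The power of $N$ in (12) is therefore optimal for each $d$.

*Proof.* Let $\varepsilon=N^{-1/d}/(6e)$ and $\Lambda=N\varepsilon$, and let $\Pi$ be the Euclidean projection onto $\mathbb B(0,\varepsilon)$. For $x=(y,s)$ and $u\in\mathbb R^d$, set
$$F(x,u)=\big(-y+\max\{|u|,N|\Pi(s)|\},\ -s+u\big),\qquad h(x)=y,$$
$$K(x)=-N\Pi(s),\qquad L((\hat y,\hat s),u,y)=F((\hat y,\hat s),u)-\big(N(\hat y-y),\,0\big).$$
Use the norms $\|x\|_{\mathcal X}=|y|+|s|$, $\|x\|_{\mathcal O}=\max\{|y|,|s|\}$ and $\|u\|_{\mathcal U}=|u|$. Assumptions (A2) and (A3) and the value of $\kappa$ are immediate. Definition 2 holds with $T(x)=s$ and $G(y,w)=(y,w)$.

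For (A4), let $(\delta_y,\delta_s)$ be the difference of two observer solutions. Then
$$\tfrac d{dt}|\delta_s|=-|\delta_s|,\qquad\tfrac d{dt}|\delta_y|\le-(1+N)|\delta_y|+N|\delta_s|.$$
The last expression is at most $-|\delta_y|$ whenever $|\delta_y|\ge|\delta_s|$. This gives rate $1$ in $\|\cdot\|_{\mathcal O}$.

For (A1), the state-feedback loop is $\dot y=-y+N|\Pi(s)|$, $\dot s=-s-N\Pi(s)$. It suffices to show that, for $s\neq\tilde s$ and $v=(s-\tilde s)/|s-\tilde s|$,
$$\big||\Pi(s)|-|\Pi(\tilde s)|\big|\le v^\top\big(\Pi(s)-\Pi(\tilde s)\big).$$
Move from $\tilde s$ to $s$ along the segment at unit speed. Inside the ball, $v^\top\Pi$ has derivative $1$ and $|\Pi|$ is $1$-Lipschitz. Outside the ball, $|\Pi|$ is constant and $v^\top\Pi$ is nondecreasing, because projections onto convex sets are monotone. Integration gives the inequality and proves (i).

For (ii), take $S=\{0\}\times\mathbb B$, and note that (13) holds. Suppose that some causal strategy keeps $y\le\Lambda/2$ on $[0,1]$ from every initial state in $S$. Up to the detection time,
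$$y(t)=\int_0^te^{\tau-t}\max\{|u(\tau)|,\Lambda\}\,d\tau.\tag{14}$$
Since $|\dot\gamma(\tau)|=e^\tau|u(\tau)|$, the curve $\gamma$ has length at most $e\Lambda/2$ up to that time. Lemma 12 in Appendix I gives
$$\frac{\operatorname{vol}D(s_0)}{\operatorname{vol}\mathbb B}\le(2e\varepsilon)^d\Big(1+\frac N2\Big)=3^{-d}\Big(\frac1N+\frac12\Big)\le\frac12.$$
By Lemma 9, some trajectory has detection time $1$. For this trajectory, (14) gives $y(1)\ge(1-e^{-1})\Lambda>\Lambda/2$, a contradiction. Finally, $\Lambda/2=N^\alpha/(12e)>N^\alpha/33$. ∎

Letting the detection radius shrink as the output grows turns this overshoot into an escape.

**Theorem 11** (Necessity of the growth condition). Let $d\ge2$ and $q\ge1$. Let $\omega:[0,\infty)\to[1,\infty)$ be continuously differentiable, with
$$0\le R\,\omega'(R)\le q\,\omega(R)\ \text{ for all }R\ge0,\qquad\int_0^\infty\frac{dR}{\omega(R)^{1-1/d}}<\infty.$$
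Then there is a locally Lipschitz system on $\mathbb R^{1+d}$ with the following properties.

(i) It satisfies (A1), (A3) and (A4), has gain profile $\omega$, and has $d$ unmeasured coordinates.

(ii) On some compact set of initial states, it admits no causal strategy.

In particular, this applies to $\omega(R)=(1+R)^q$ for every $q>d/(d-1)$.

*Proof.* Let $\lambda=2^{-q-2}/(q(q+1))$ and $y_+=\max\{y,0\}$. Define
$$\varepsilon(y)=\omega(y_+)^{-1/d},\qquad\Lambda(y)=\lambda\,\omega(y_+)^\alpha,\qquad\sigma=\frac s{\max\{|s|,\varepsilon(y)\}},$$
$$g(s,y,u)=\sigma^\top u+|\sigma|\max\{|u|,\Lambda(y)|\sigma|\}.$$
We have $|\sigma|\le1$, and $\sigma$ is $\varepsilon(y)^{-1}$-Lipschitz in $s$. Hence $g$ is $2$-Lipschitz in $u$ and $k$-Lipschitz in $s$, where $k=k(u,y)=2(|u|+\Lambda(y))/\varepsilon(y)$.

For $x=(z,s)\in\mathbb R\times\mathbb R^d$ and $u\in\mathbb R^d$, set
$$h(x)=z-|s|,\qquad F(x,u)=\big(-z+g(s,h(x),u),\ -s+u\big),\qquad K(x)=-\lambda\,\omega(|x|)\,s,$$
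$$L((\hat z,\hat s),u,y)=\big(-\hat z+g(\hat s,y,u)-k(u,y)(\hat z-|\hat s|-y),\ -\hat s+u\big).$$
Use the norms $\|x\|_{\mathcal X}=\max\{q|z|,|s|\}$ and $\|x\|_{\mathcal O}=\max\{|z|,2|s|\}$. All four maps are locally Lipschitz, and (A3) is immediate. Definition 2 holds with $T(x)=s$, $G(y,w)=(y+|w|,w)$ and $a=2\sqrt d$.

*Observer contraction.* The difference of two observer solutions satisfies
$$\tfrac d{dt}|\delta_s|=-|\delta_s|,\qquad\tfrac d{dt}|\delta_z|\le-(1+k)|\delta_z|+2k|\delta_s|.$$
The last expression is at most $-|\delta_z|$ whenever $|\delta_z|\ge2|\delta_s|$. So (A4) holds with $c_O=1$.

*Plant contraction.* Let $y=h(x)$. Since $y_+\le|x|$, we have $\Lambda(y)|\sigma|\le\lambda\omega(y_+)|s|\le|K(x)|$. The vectors $\sigma$ and $K(x)$ point in opposite directions, so $g(s,y,K(x))=0$. The state-feedback loop is therefore
$$\dot z=-z,\qquad\dot s=-s-\lambda\phi(x),\qquad\text{where }\phi(x)=\omega(|x|)s.$$
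The map $\phi$ is continuously differentiable, with
$$\partial_s\phi\succeq\omega(|x|)I,\qquad|\partial_z\phi|\le|x|\,\omega'(|x|)\le q\,\omega(|x|).$$
Let $x-\tilde x=(\delta_z,\delta_s)$ with $|\delta_s|\ge q|\delta_z|$. Integrating along the segment from $\tilde x$ to $x$ gives $\delta_s^\top(\phi(x)-\phi(\tilde x))\ge0$. So (A1) holds with $c_K=1$.

*Gain profile.* On the convex set $\|x\|_{\mathcal X}\le R$ we have $|x|\le2R$. There, the Jacobian of $\phi$ has Euclidean operator norm at most $(1+q)\omega(2R)\le(1+q)2^q\omega(R)$. Also,
$$\|F(x,u)-F(x,\tilde u)\|_{\mathcal X}\le2q|u-\tilde u|,\qquad|\cdot|\le2\|\cdot\|_{\mathcal O}.$$
The constant in Definition 1 is thus at most $2q\cdot\lambda(1+q)2^q\omega(R)\cdot2=\omega(R)$. This proves (i).

*Escape.* Where $|s|>\varepsilon(y)$ we have $\sigma=s/|s|$, and so
$$\dot y=\dot z-\sigma^\top\dot s=-y+\max\{|u|,\Lambda(y)\}.$$
Thus (13) holds in the coordinates $(y,s)$.

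Since $1/\Lambda$ is nonincreasing and integrable at infinity, $\Lambda(y)/y\to\infty$. Write $I_0=\int_{y_0}^\infty\omega^{-\alpha}$. Choose $y_0>0$ so large that
$$\Lambda(y)\ge2y\ \text{ for }y\ge y_0,\qquad\frac{2I_0}\lambda<1,\qquad(2e)^d\Big(\frac1{\omega(y_0)}+2I_0\Big)\le\frac12.$$
Suppose that a causal strategy exists on the compact set $S=\{(y_0+|s|,s):s\in\mathbb B\}$. Up to the detection time, $y$ increases and
$$\dot y\ge\tfrac12\max\{|u|,\Lambda(y)\}.$$
Every detection time is therefore at most $\int_{y_0}^\infty2\,dy/\Lambda(y)=2I_0/\lambda<1$.

On the other hand, up to the detection time, $\varepsilon(y(t))$ is nonincreasing, $\varepsilon(y)^{d-1}=\omega(y)^{-\alpha}$, and $|\dot\gamma|\le2e\dot y$. Lemma 12 gives
$$\frac{\operatorname{vol}D(s_0)}{\operatorname{vol}\mathbb B}\le(2e)^d\Big(\frac1{\omega(y_0)}+2I_0\Big)\le\frac12.$$
By Lemma 9, some detection time equals $1$. This contradiction proves (ii). ∎

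## V. Conclusion

For a contracting state feedback and a contracting observer with $d$ unmeasured coordinates, the least overshoot that output feedback can guarantee grows as $(\ell_u\ell_K)^{1-1/d}$, while the standard loop guarantees only the first power. The same exponent determines how fast the gains may grow with the state. Among the gain profiles $(1+R)^q$ with $d\ge2$, causal output feedback can stabilize every such plant exactly when $q\le d/(d-1)$. For $d=1$, no growth restriction is needed.

Three questions remain open. First, our lower bounds use non-Euclidean norms, and Theorem 11 uses a nonlinear output, so Euclidean certificates or linear outputs may allow stronger results. Second, we do not know whether the global result for unbounded gains can be achieved with finite-dimensional memory. Finally, we have not extended the robustness and tracking corollaries of [1] to the scanning controller.

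## Appendix I: A Volume Estimate

**Lemma 12** (Swept volume). Let $\gamma:[0,t_1]\to\mathbb R^d$ be absolutely continuous, and let $\varrho:[0,t_1]\to(0,\infty)$ be continuous and nonincreasing. Then
$$\operatorname{vol}\bigcup_{0\le t\le t_1}\mathbb B(\gamma(t),\varrho(t))\le2^d\Big(\varrho(0)^d+\int_0^{t_1}\varrho^{d-1}|\dot\gamma|\,dt\Big)\operatorname{vol}\mathbb B.$$

*Proof.* Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time, if there is one, at which $\int_{\tau_i}^{\tau_{i+1}}|\dot\gamma|=\varrho(\tau_i)$. There are finitely many such times, since $\varrho\ge\varrho(t_1)>0$. The balls $\mathbb B(\gamma(\tau_i),2\varrho(\tau_i))$ cover the union, and
$$\varrho(\tau_{i+1})^d\le\varrho(\tau_{i+1})^{d-1}\varrho(\tau_i)\le\int_{\tau_i}^{\tau_{i+1}}\varrho^{d-1}|\dot\gamma|\,dt.$$
Summing the volumes of these balls proves the claim. ∎

## Appendix II: Proof of Lemma 9

*Proof.* Fix $s_0$, with its input $u$, output $y$ and curve $\gamma$. Let $\tilde s_0\in\mathbb B\setminus D(s_0)$, and put $\tilde s(t)=e^{-t}(\tilde s_0-\gamma(t))$. Then $\dot{\tilde s}=-\tilde s+u$, and
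$$|\tilde s(t)|>e^{1-t}\varepsilon(y(t))\ge\varepsilon(y(t))\qquad\text{for }0\le t\le t(s_0).$$
By (13), $(y,\tilde s)$ is the response of the plant to $u$ from $(y_0,\tilde s_0)$ on this interval. The two outputs agree, so by Definition 3 it is also the trajectory that the strategy generates from $\tilde s_0$. Hence $t(\tilde s_0)\ge t(s_0)$. By continuity, the inequality is strict if $t(s_0)<1$.

Let $\bar t$ be the supremum of the detection times, and choose $s_k\in\mathbb B$ with $t(s_k)\to\bar t$. Each $D(s_k)$ is compact, and each set $\mathbb B\setminus D(s_k)$ has at least half the volume of $\mathbb B$. Since $\mathbb B$ has finite volume, some point $\bar s$ lies in infinitely many of these sets. By the first paragraph, $t(\bar s)=\bar t$. If $\bar t<1$, every point of the nonempty set $\mathbb B\setminus D(\bar s)$ would have a larger detection time. Therefore $\bar t=1$. ∎
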